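# False Discovery Rate Control with Paired Knockoff $p$-values: A Sharp Sparsity Threshold and a Finite-Sample Procedure Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Li, Tang and Zhu (2025) combined model-X knockoffs with the debiased Lasso to obtain paired $p$-values in a linear model with $n$ observations, $d$ predictors and $s_0$ nonzero coefficients. They proved asymptotic control of the false discovery rate (FDR) when $s_0\ll n^{1/2}(\log d)^{-3/2}$ and the number of strong signals diverges. We show that their two procedures have FDR $\pi_0\alpha+o(1)$ throughout the range $s_0\ll n/(\log d)^2$, where $\pi_0$ is the null proportion and $\alpha$ the target level. The result covers sub-Gaussian designs with a known or sufficiently sparse precision matrix, and needs no signal condition. The range is sharp: for every $c>0$, the FDR can tend to one with $s_0\le cn/(\log d)^2$. We then remove this threshold by changing how the pairs are computed. The new procedure controls the FDR for every $n$, $d$ and $s_0$, without a linear model. For $s_0\ll n/\log d$, it detects strictly weaker signals than the original procedures can detect in their range of validity.

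*Keywords:* Benjamini–Hochberg procedure, debiased Lasso, false discovery rate, leave-one-out analysis, model-X knockoffs, sign-flip test.

## 1 Introduction

### 1.1 Overview

The Benjamini–Hochberg (BH) procedure controls the FDR for independent $p$-values (Benjamini and Hochberg, 1995). Regression statistics are dependent, and correlated two-sided Gaussian tests can violate the nominal bound (Dobriban, 2026). The knockoff filter avoids $p$-values and is valid in finite samples (Barber and Candès, 2015; Candès et al., 2018). However, it cannot report a nonempty set of fewer than $1/\alpha$ discoveries.

Sarkar and Tang (2022) used knockoffs to produce two independent sets of estimators, one of which has independent coordinates. They screen with the first set and apply BH to the second. Biswas and Ramdas (2026) replace the screening step by e-value weights. Both papers concern fixed designs of full column rank.

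### 1.2 High-dimensional multiple testing

Chang et al. (2025) carried the paired construction to high dimensions using the debiased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014). Their Theorems 1 and 2 require $s_0\ll n^{1/2}(\log d)^{-3/2}$, a further logarithmic restriction for the two-step procedure, and at least $\log\log d$ strong signals. The last condition follows Liu and Shao (2014) and excludes the global null. Javanmard and Javadi (2019) avoid a signal condition by modifying the BH threshold. For sub-Gaussian designs they require $s_0\ll n^{1/2}(\log d)^{-2}$.

For Gaussian designs, Javanmard and Montanari (2018) used a leave-one-out argument to show that the standardized bias is uniformly $o_p(1)$ when $s_0\ll n/(\log d)^2$. They note that non-Gaussian designs require new ideas. An $o_p(1)$ error is also insufficient by itself for BH, whose thresholds have order $\sqrt{\log d}$. Liu (2024) studies the stability of a debiased Lasso when one column of a sub-Gaussian design changes.

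Conditional randomization tests give exact marginal $p$-values, but these are generally dependent (Candès et al., 2018; Li and Candès, 2021). Conditional calibration is one general response to dependence (Fithian and Lei, 2022). Bates et al. (2020) instead obtain independent $p$-values by masking data in genetic trio studies.

### 1.3 Motivation and contributions

We determine how far the procedures of Chang et al. remain valid, and show how to go further.

1. Theorem 1 extends their FDR theorems to $s_0\ll n/(\log d)^2$, removes the signal condition, and identifies the limiting FDR. The procedures are unchanged.
2. Theorem 2 shows that this order of sparsity cannot be improved over the class of sub-Gaussian knockoff designs.
3. Theorem 3 gives a modified procedure whose FDR bound holds in finite samples, with no sparsity, tail or signal assumption.
4. Theorem 4 shows that the modification also lowers the detection threshold. For identity covariance and uncorrelated knockoffs, it halves the required sample size to first order.

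All three positive results use the fact that a variable can be swapped with its knockoff separately in each row. Their differences therefore carry independent random signs. This replaces Gaussianity in the leave-one-out method of Javanmard and Montanari.

The modified procedure draws on several existing ideas: observation-wise comparisons with knockoffs (Watson and Wright, 2021), gradual unmasking (Lei and Fithian, 2018), and weighted BH (Genovese et al., 2006). Its analysis compares the fit with an oracle fit, in the spirit of Wainwright (2009).

### 1.4 Notation and organization

Write $[d]=\{1,\ldots,d\}$, $L=\log d$ and $\varrho=(L/n)^{1/2}$. The symbol $|\cdot|_q$ denotes an entrywise norm, $\|\cdot\|_1$ the largest absolute column sum, and $\circ$ the entrywise product. Let $\bar\Phi$ be the standard normal upper tail and $G=2\bar\Phi$. The relation $a\ll b$ means $a/b\to0$, and "w.h.p." means with probability tending to one.

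Section 2 describes the procedures, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Setting and background

Consider $y=X\beta_0+\varepsilon$, with $X\in\mathbb R^{n\times d}$. Let $\mathcal H_0=\{j:\beta_{0,j}=0\}$, $\mathcal H_1=[d]\setminus\mathcal H_0$, $s_0=|\mathcal H_1|$ and $\pi_0=|\mathcal H_0|/d$. For a rejection set $\mathcal R$, define
$$
\mathrm{FDP}=\frac{|\mathcal R\cap\mathcal H_0|}{|\mathcal R|\vee1},\qquad \mathrm{FDR}=\mathbb E(\mathrm{FDP}),\qquad \mathrm{Power}=\frac{\mathbb E|\mathcal R\cap\mathcal H_1|}{s_0}.
$$

Let $\tilde X$ be a model-X knockoff matrix and $Z=(X,\tilde X)$. The rows $z_i$ of $Z$ are i.i.d., and their law is invariant under exchanging coordinates $j$ and $j+d$, for each $j$. Put $\gamma_0=(\beta_0^\top,0^\top)^\top$ and $\hat\Gamma=Z^\top Z/n$. For a diagonal matrix $D$ with entries $D_j$,
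$$
\Gamma=\operatorname{Var}(z_i)=\begin{pmatrix}\Sigma&\Sigma-D\\ \Sigma-D&\Sigma\end{pmatrix}.
$$
Define $\Theta_0=\Gamma^{-1}$ and
$$
T=\begin{pmatrix}I&I\\ I&-I\end{pmatrix},\qquad \Omega=T\Theta_0T^\top=\begin{pmatrix}2(2\Sigma-D)^{-1}&0\\0&2D^{-1}\end{pmatrix}.
$$
The columns of $U=X+\tilde X$ and $V=X-\tilde X$ are denoted by $U_j$ and $V_j$. We index the two halves of a vector $t\in\mathbb R^{2d}$ as $t_{1,j}$ and $t_{2,j}$.

### 2.2 Multiple testing with debiased $p$-values

We recall the construction of Chang et al. (2025). Let
$$
\hat\gamma=\arg\min_\gamma\{n^{-1}|y-Z\gamma|_2^2+\varrho_1|\gamma|_1\},\qquad
\hat\gamma^{\rm bc}=\hat\gamma+n^{-1}\hat\Theta^\top Z^\top(y-Z\hat\gamma).\tag{1}
$$
Whenever a Lasso problem has several solutions, we take the one of smallest Euclidean norm.

The matrix $\hat\Theta$ is the CLIME estimator (Cai et al., 2011), which minimizes $|\Theta|_1$ subject to $|\hat\Gamma\Theta-I|_\infty\le\varrho_2$. We also allow $\hat\Theta=\Theta_0$, which is available when the covariate law is known. The scaled Lasso (Sun and Zhang, 2012) gives $\hat\sigma=n^{-1/2}|y-Z\tilde\gamma|_2$, where $\tilde\gamma$ minimizes $n^{-1/2}|y-Z\gamma|_2+\varrho_3|\gamma|_1$. The paired statistics are
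$$
t=\sqrt n\,\hat\sigma^{-1}\operatorname{diag}(\hat\Lambda)^{-1/2}T\hat\gamma^{\rm bc},\qquad \hat\Lambda=T\hat\Theta^\top\hat\Gamma\hat\Theta T^\top .
$$

Fix $\alpha\in(0,1)$ and $\lambda\in(\alpha,1]$. Assign hypothesis $j$ the $p$-value $G(|t_{2,j}|)$ if $G(|t_{1,j}|)\le\lambda$, and the $p$-value 1 otherwise. Then apply BH at level $\alpha/\lambda$. We call this the *paired procedure*. The choices $\lambda=1$ and $\lambda=\sqrt\alpha$ give **Algorithms 1 and 2** of Chang et al.

### 2.3 Multiple testing with sign-flip $p$-values

Under the constraint $\gamma_j=\gamma_{j+d}$, the Lasso sees pair $j$ only through $U_j$. We begin with every pair constrained and release a pair only on strong evidence. Assume $d\ge2$, and put $\tau_*=\{2\log(2d^3/\alpha)\}^{1/2}$ and $\alpha'=\alpha(1-1/d)$.

**Algorithm 3.**

**Step 1.** Start with $A=\emptyset$. Solve the Lasso problem in (1) subject to $\gamma_j=\gamma_{j+d}$ for all $j\notin A$. Call the solution $\check\gamma$, and compute
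$$
r=y-Z\check\gamma,\qquad S_j=\frac{V_j^\top r}{|V_j\circ r|_2}\quad(j\notin A),
$$
with $0/0=0$. Add every $j$ with $|S_j|>\tau_*$ to $A$. Refit and repeat until no index is added.

**Step 2.** Set $P_j=0$ for $j\in A$. For $j\notin A$, set
$$
P_j=\mathbb P_\zeta\Big(\Big|\sum_i\zeta_iV_{ij}r_i\Big|\ge|V_j^\top r|\Big),
$$
where the $\zeta_i$ are independent uniform signs.

**Step 3.** Use either *equal weights* $W_j=1/d$ or *rank weights* $W_j=\{(1+L)\operatorname{rank}_j\}^{-1}$. The ranks order the quantities
$$
\Omega_{jj}^{-1/2}\left|\check\gamma_j+\check\gamma_{j+d}+n^{-1}\{(2\Sigma-D)^{-1}U^\top r\}_j\right|
$$
from largest to smallest, with ties broken by index.

**Step 4.** Let $R$ be the largest $k\ge0$ such that $\#\{j:P_j\le\alpha'kW_j\}\ge k$. Reject the hypotheses with $P_j\le\alpha'RW_j$.

Up to normalization, Steps 3 and 2 use the first and second debiased statistics computed from $\check\gamma$. Both choices of weights satisfy $\sum_jW_j\le1$. One may replace $P_j$, for $j\notin A$, by its explicit upper bound $\min\{1,5G(|S_j|)\}$; see (S.2). Theorems 3 and 4 remain true with this replacement.

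## 3 Theoretical guarantees

### 3.1 Overview

The asymptotic results use the following conditions. All constants, including $\sigma$, $\alpha$ and $\lambda$, are fixed.

**Condition 1.** The error satisfies $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ and is independent of $Z$.

**Condition 2.** The rows of $Z$ are centered, the eigenvalues of $\Gamma$ lie in $[C_{\min},C_{\max}]\subset(0,\infty)$, and $\Gamma^{-1/2}z_i$ has sub-Gaussian norm at most $\kappa$.

**Condition 3.** We have $d\to\infty$ and $L^5\ll n$. Both $\varrho_1/\sigma$ and $\varrho_3$ are at least $8C_{\max}^{1/2}\varrho$ and are $O(\varrho)$.

**Condition 4.** One of the following holds.

- (a) $\hat\Theta=\Theta_0$.
- (b) CLIME is used and $s_d\varrho^{1-q}L\to0$ for some $q\in[0,1)$, where $s_d=\max_i\sum_j|(\Theta_0)_{ij}|^q$ and $0^0=0$.
- (c) CLIME is used and $s_0\ll n^{1/2}L^{-3/2}$.

In (b) and (c), $\|\Theta_0\|_1\le M$, and $\varrho_2\asymp\varrho$ is large enough that $\Theta_0$ is feasible w.h.p.

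The hypotheses of Theorem 1 of Chang et al., with the tuning specified in their proofs, imply Conditions 1–3 and 4(c). For $q=0$, the alternatives (b) and (c) ask that either $s_d$ or $s_0$ be $o(n^{1/2}L^{-3/2})$. Alternative (a) places no sparsity restriction on $\Theta_0$.

Define the standardized signals
$$
\mu_{1,j}=\frac{\sqrt n\,\beta_{0,j}}{\sigma\Omega_{jj}^{1/2}},\qquad \mu_{2,j}=\frac{\sqrt n\,\beta_{0,j}}{\sigma\Omega_{j+d,j+d}^{1/2}}.
$$

### 3.2 Main results

**Theorem 1.** *Let Conditions 1–4 hold and $s_0\ll n/(\log d)^2$. For every $\lambda\in(\alpha,1]$, the paired procedure satisfies*
$$
\mathrm{FDR}-\pi_0\alpha\longrightarrow0 .
$$
*If also $\#\{j:|\mu_{2,j}|\ge\sqrt{2\log d}\}\to\infty$, then $\mathrm{FDP}-\pi_0\alpha\to0$ in probability.*

Theorem 1 contains Theorems 1 and 2 of Chang et al., since their signal condition gives at least $\log\log d$ indices with $|\mu_{2,j}|\ge2\sqrt L$. It also removes the extra assumptions $s_d^2\ll d$ and $s_0\lesssim n^{1/2}L^{-5/2-2\vartheta}$ of their second theorem.

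**Theorem 2.** *Fix $c>0$ and $\lambda\in(\alpha,1]$. There is a sequence of models satisfying Conditions 1 and 2, with $d=n^2$, $\Gamma=I_{2d}$ and $s_0\le cn/(\log d)^2$, for which the paired procedure has $\mathrm{FDR}\to1$. This holds for every tuning satisfying Condition 3 and Condition 4(a) or 4(b).*

The constant $\kappa$ in this example depends on $c$ and $\alpha$, but not on $n$. The failure arises because a common variance estimate can be wrong by a factor $1+\Theta(1/L)$. Such an error changes the relevant tail probabilities by a constant factor.

### 3.3 Guarantees beyond the threshold

The next result uses none of Conditions 1–4.

**Theorem 3.** *Suppose that the observations $(z_i,y_i)$ are independent, that each $z_i$ has the knockoff swap invariance, and that the law of $y_i$ given $z_i$ depends only on $(X_{ij})_{j\notin\mathcal H_0}$. For every $n\ge1$, $d\ge2$ and fixed $\varrho_1>0$, Algorithm 3 satisfies*
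$$
\mathrm{FDR}\le\pi_0\alpha\ \text{ with equal weights},\qquad \mathrm{FDR}\le\alpha\ \text{ with rank weights}.
$$

The rank weights require $\Gamma$ to exist and be invertible only so that they are defined.

**Theorem 4.** *Fix $\delta>0$.*

*(i) Let Conditions 1–3 hold, $1\le s_0\ll n/\log d$ and $|\beta_0|_2=O(1)$. If*
$$
\min_{j\in\mathcal H_1}(\mu_{1,j}^2+\mu_{2,j}^2)\ge2\log(d/s_0)+\delta\log d,
$$
*then the power of Algorithm 3 with rank weights tends to one.*

*(ii) Let the conditions of Theorem 1 hold and $s_0\to\infty$. If*
$$
\max_{j\in\mathcal H_1}\mu_{2,j}^2\le2\log(d/s_0)-\delta\log d,
$$
*then the power of the paired procedure tends to zero.*

**Remark 1.** Condition 2 gives $|\mu_{1,j}|\asymp|\mu_{2,j}|$. Hence, if $s_0\le d^{1-c}$ for some $c>0$, there are signal strengths satisfying both displays for small $\delta$. When $\Sigma=D=I$, we have $\mu_{1,j}^2=\mu_{2,j}^2=n\beta_{0,j}^2/(2\sigma^2)$. Algorithm 3 then succeeds just above $|\beta_{0,j}|=\sigma\{2\log(d/s_0)/n\}^{1/2}$, which is the first-order boundary for independent Gaussian observations (Abraham et al., 2024). Algorithms 1 and 2 need signals larger by a factor of at least $\sqrt2$.

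## 4 Discussion

The square-root sparsity restriction and the strong-signal condition are both unnecessary for paired knockoff $p$-values. Over sub-Gaussian designs, the original procedures remain valid up to the order $n/(\log d)^2$. Constraining the fit and calibrating by sign flips removes that limit as well.

All our results assume exact model-X knockoffs. They do not cover the estimated second-order knockoffs treated in the supplement of Chang et al. Theorem 4 is a first-order comparison, and we have not studied finite-sample power numerically. We also leave open whether CLIME permits $s_0\gg\sqrt n$ without a condition such as 4(b).

# Supplementary Material

Section A proves the theorems, and Section B proves the supporting lemmas. The constant $C$ may change between occurrences. Asymptotic inequalities are understood for sufficiently large $n$.

Let $e_j$ denote a coordinate vector, and put
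$$
\Xi=\hat\Gamma-\Gamma,\quad v_j=e_j-e_{j+d},\quad s=s_0\vee\lceil L\rceil,\quad \nu=\sqrt s\,\varrho,\quad |u|_{(m)}=|u|_2+\frac{|u|_1}{\sqrt m}.
$$
Thus $V_j=Zv_j$ and $\Gamma v_j=D_jv_j$. Under the conditions of Theorem 1, $\nu^2L\to0$ and $\varrho L^2\to0$.

Let $\Omega^0$ be the correlation matrix of $\Omega$. Its eigenvalues are bounded away from zero and infinity. Put $\Psi=\sigma^{-1}\operatorname{diag}(\Omega)^{-1/2}T$, $t'=\sqrt n\,\Psi\hat\gamma^{\rm bc}$ and $\hat h=\hat\gamma-\gamma_0$. Let $t^\circ$ be $t'$ computed with $\hat\Theta=\Theta_0$. Direct substitution gives
$$
t^\circ=\mu+w-\sqrt n\,\Psi\Theta_0\Xi\hat h,\qquad w=n^{-1/2}\Psi\Theta_0Z^\top\varepsilon.\tag{S.1}
$$
With $c_j=\sigma(2nD_j)^{1/2}$, its second half reads
$$
w_{2,j}=V_j^\top\varepsilon/c_j,\qquad t^\circ_{2,j}=\mu_{2,j}+w_{2,j}-nv_j^\top\Xi\hat h/c_j.
$$

For independent uniform signs $\zeta_i$, a vector $a$ with $|a|_2\le1$, and $x>0$, the inequalities of Hoeffding and Pinelis (1994) state that
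$$
\mathbb P\Big(\sum_i a_i\zeta_i\ge x\Big)\le\min\{e^{-x^2/2},\,5\bar\Phi(x)\}.\tag{S.2}
$$

## A Proofs of Theorems 1–4

We use two preliminary lemmas, proved in Sections B.1 and B.2.

**Lemma 1.** *Under Conditions 1–3, the following bounds hold w.h.p., simultaneously for all indices, vectors $u,u'$, integers $1\le m\le n/L$, and $B\in\{\Xi,\Theta_0\Xi,\Theta_0\Xi\Theta_0\}$:*
$$
|u^\top Bu'|\le C\sqrt m\,\varrho\,|u|_{(m)}|u'|_{(m)},\tag{S.3}
$$
$$
n^{-1}|Z^\top\varepsilon|_\infty\le\tfrac14\min(\varrho_1,\sigma\varrho_3),\qquad \big|n^{-1}|\varepsilon|_2^2-\sigma^2\big|\le C\varrho,\tag{S.4}
$$
$$
\big|c_j^{-2}|V_j\circ\varepsilon|_2^2-1\big|\le C\varrho,\qquad \Big|n^{-1}\sum_iV_{ij}^2Z_{ik}\varepsilon_i\Big|\le C\varrho.\tag{S.5}
$$
*If $s_0L^2\ll n$, then also*
$$
|V_j\circ Zu|_2\le C\sqrt n\,|u|_{(s)}.\tag{S.6}
$$

Taking $m=1$ in (S.3) gives $|B|_\infty\le C\varrho$. Taking $m$ to be a small multiple of $n/L$ gives
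$$
|u|_2\le C\big(n^{-1/2}|Zu|_2+\varrho|u|_1\big).\tag{S.7}
$$
Call a vector *sparse* if it has $O(s)$ nonzero coordinates. When $\nu\to0$, (S.3) shows that $|Zu|_2\asymp\sqrt n|u|_2$ for sparse $u$.

**Lemma 2.** *Under Conditions 1–4, w.h.p. $|\hat\Lambda-\Omega|_\infty\le C\varrho$. Under 4(b), also $|t'-t^\circ|_\infty\le Cs_d\varrho^{1-q}\sqrt L$. If $s_0L^2\ll n$, then w.h.p. $|\hat\sigma/\sigma-1|\le C(\nu^2+\varrho)$.*

### A.1 Proof of Theorem 1

Let $z_\lambda=G^{-1}(\lambda)$ and $\tau_k=G^{-1}\{\alpha k/(\lambda d)\}$ for $k\in[d]$. These thresholds satisfy $0<G^{-1}(\alpha/\lambda)\le\tau_k\le2\sqrt L$. Define
$$
N(k)=\#\{j:|t_{1,j}|\ge z_\lambda,\ |t_{2,j}|\ge\tau_k\}.
$$
A subscript 0 or 1 on a count restricts it to $\mathcal H_0$ or $\mathcal H_1$. The number of rejections is $R=\max\{k:N(k)\ge k\}$, with $\max\emptyset=0$. When $R\ge1$, $\mathrm{FDP}=N_0(R)/R$.

Let $F_j(x)=\mathbb P\{|\mathcal N(\mu_{2,j},1)|\ge x\}$ and $Q(k)=\sum_jF_j(\tau_k)$. The density of $|\mathcal N(\mu,1)|$ relative to that of $|\mathcal N(0,1)|$ is $e^{-\mu^2/2}\cosh(\mu x)$. Hence $F_j/G$ is nondecreasing on $[0,\infty)$. It follows that $F_j(\tau_k)/k$ is nonincreasing in $k$, that $Q(k)\ge\alpha k$, and that
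$$
1\le\frac{F_j(x')}{F_j(x)}\le\frac{G(x')}{G(x)}\le e^{(x-x')(1+x)}\qquad(0\le x'\le x).\tag{S.8}
$$

Set $\chi=0$, $s_d\varrho^{1-q}L$ or $sL^{3/2}/\sqrt n$ under Condition 4(a), (b) or (c), respectively. Define
$$
\eta=(\nu^2L+\varrho L^2+\chi)^{1/8}\to0.
$$
For $J\subset[d]$, let $h^J$ minimize
$$
\mathcal L(h)=n^{-1}|\varepsilon-Zh|_2^2+\varrho_1|\gamma_0+h|_1
$$
subject to $h_j=h_{j+d}$ for $j\in J$. Thus $h^\emptyset=\hat h$. Put $\xi_j^J=-V_j^\top Zh^J/c_j$.

The next three lemmas hold under the conditions of Theorem 1. They are proved in Sections B.3–B.5.

**Lemma 3.** *W.h.p., simultaneously for $|J|\le\lceil L\rceil$ and $j\in J$,*
$$
|h^J|_0\le Cs,\qquad |h^J|_2\le C\nu,\qquad |t^\circ_{2,j}-\mu_{2,j}-w_{2,j}-\xi_j^J|\le C\eta^4/\sqrt L.
$$

**Lemma 4.** *There are $Z$-measurable numbers $m_j$ such that, w.h.p.,*
$$
\max_j|t^\circ_{1,j}-m_j-w_{1,j}|\le C\nu\sqrt L,\qquad \sum_{j\in\mathcal H_0}m_j^2\le Cd\nu^2L.
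$$

**Lemma 5.** *Let $E(k)$ count the indices $j$ satisfying both*
$$
|t^\circ_{2,j}-\mu_{2,j}-w_{2,j}|>\frac{2\eta}{\sqrt L},\qquad |t^\circ_{2,j}|\vee|\mu_{2,j}+w_{2,j}|\ge\tau_k-\frac1{\sqrt L}.
$$
*W.h.p., $E(k)\le\eta Q(k)$ and $E_0(k)\le\eta k$ for all $k\in[d]$.*

The proof of the theorem has four steps.

**Step 1: reduction to Gaussian counts.** By Lemma 2, the coordinates of $t$ and $t'$ differ by factors $1+O(\eta^8/L)$. Under 4(a) and 4(b), $|t'-t^\circ|_\infty\le C\eta^8/\sqrt L$.

Under 4(c), redefine $w=n^{-1/2}\Psi\hat\Theta^\top Z^\top\varepsilon$ and $m_j=\mu_{1,j}$. Then
$$
|t'-\mu-w|_\infty\le C\sqrt n\,\varrho_2|\hat h|_1\le CsL/\sqrt n\le C\eta^8/\sqrt L.
$$

In all cases, define
$$
N^\pm(k)=\#\big\{j:|m_j+w_{1,j}|\ge z_\lambda\mp\eta,\ \ |\mu_{2,j}+w_{2,j}|\ge\tau_k\mp3\eta/\sqrt L\big\}.
$$
Under 4(a) or 4(b), Lemma 4 shows that an index counted by $N$ but not $N^+$, or by $N^-$ but not $N$, is counted by $E$. Under 4(c) there is no such index. Therefore, w.h.p. and for all $k$,
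$$
\begin{aligned}
N^-(k)-\eta Q(k)&\le N(k)\le N^+(k)+\eta Q(k),\\
N_0^-(k)-\eta k&\le N_0(k)\le N_0^+(k)+\eta k.
\end{aligned}\tag{S.9}
$$
Given $Z$, the vector $w$ is centered Gaussian. Moreover, w.h.p.,
$$
|\operatorname{Var}(w\mid Z)-\Omega^0|_\infty\le C\varrho,\qquad \sum_{j\in\mathcal H_0}m_j^2\le\eta d.\tag{S.10}
$$

By Markov's inequality, there are sets of designs, of probability tending to one, on which (S.10) holds and the conditional probability of (S.9) tends uniformly to one. It suffices to prove the theorem conditionally along an arbitrary sequence of such designs. We fix such a sequence from now on.

**Step 2: large counts.** Introduce an *ideal model* with statistics $m_j+w^*_{1,j}$ and $\mu_{2,j}+w^*_{2,j}$, where $w^*\sim\mathcal N(0,\Omega^0)$. Mark its counts by a star. The coordinates of $w_2^*$ are independent of each other and of $w_1^*$. Put
$$
q_j=\mathbb P(|m_j+w^*_{1,j}|\ge z_\lambda),\qquad a(k)=\mathbb EN^*(k)=\sum_jq_jF_j(\tau_k).
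$$
We have $0\le q_j-\lambda\le Cm_j^2$. Thus $\lambda Q\le a\le Q$, the ratio $a(k)/k$ is nonincreasing, and
$$
\frac{\mathbb EN_0^*(k)}k=\frac{\alpha}{\lambda d}\sum_{j\in\mathcal H_0}q_j=\pi_0\alpha+o(1).\tag{S.11}
$$
By (S.8), passing to the $\pm$ counts changes these expectations by factors $1+o(1)$, uniformly in $k$.

For standard normal variables $g_j$ with correlation matrix $B$,
$$
\operatorname{Var}\Big\{\sum_jf_j(g_j)\Big\}\le\|B\|_{\rm op}\sum_j\operatorname{Var}\{f_j(g_j)\}.\tag{S.12}
$$
This follows by expanding in Hermite polynomials and using Schur's inequality $\|B^{\circ m}\|_{\rm op}\le\|B\|_{\rm op}$. Conditioning on $w_1^*$ and applying (S.12) shows that each ideal count has variance at most $C$ times its mean.

Now fix $r$, and consider an event determined by $r$ pairs of coordinates. On a centered cube of side $C_r\sqrt L$, the densities of those coordinates under $w$ and $w^*$ have ratio $1+O_r(\varrho L)$, by (S.10). For large $C_r$, the complement of the cube has probability $O(d^{-r-1})$ under both laws. Uniformly over such events,
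$$
\mathbb P=\{1+O_r(\varrho L)\}\mathbb P^*+O_r(d^{-r-1}).\tag{S.13}
$$
Using $r=1,2$ gives
$$
\mathbb E\{N^\pm(k)-\mathbb EN^{*\pm}(k)\}^2\le C\{Q(k)+\varrho LQ(k)^2\}.
$$
The same holds for the null counts, with $k$ in place of $Q(k)$.

Let $K_n\to\infty$ and fix $\delta\in(0,1)$. Form a grid starting at $K_n$ by the recursion $k\mapsto d\wedge\lceil(1+\delta)k\rceil$. It has $O(L/\delta)$ points. By Chebyshev's inequality, the probability of a deviation exceeding $\delta Q(k)$, or $\delta k$ for null counts, anywhere on the grid is at most
$$
C\delta^{-3}(K_n^{-1}+\varrho L^2)\to0.
$$
The counts are monotone. Between neighboring grid points, $a$ and $Q$ change by a factor of at most $1+2\delta$. Since $\delta$ is arbitrary, (S.9) yields
$$
\max_{k\ge K_n}\Big|\frac{N_0(k)}k-\pi_0\alpha\Big|=o_p(1),\qquad
\max_{k\ge K_n}\frac{|N(k)-a(k)|}{Q(k)}=o_p(1).\tag{S.14}
$$
The same argument applies to the ideal model. In particular, $R\to\infty$ in probability implies $\mathrm{FDP}-\pi_0\alpha=o_p(1)$.

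If $Q(1)\to\infty$, the second-moment bound at $k=1$ and (S.9) give $N(1)\to\infty$ in probability. Since $R\ge N(1)$, both conclusions of the theorem follow in this case. The additional signal hypothesis implies $Q(1)\to\infty$, because $\tau_1\le\sqrt{2L}+o(1)$.

It remains to prove the FDR statement along subsequences on which $Q(1)$ is bounded. We assume this from now on.

**Step 3: bounded counts.** Fix $K$, so that $Q(K)\le KQ(1)=O(1)$. By (S.8) and (S.13), $\mathbb E\{N^+(k)-N^-(k)\}\to0$ for $k\le K$. The counts are integers, so (S.9) gives $N(k)=N^+(k)$ and $N_0(k)=N_0^+(k)$ w.h.p. for these $k$. The same holds in the ideal model.

Divide the indices counted by $N^+(K)$ into $2K$ classes, according to whether they are null and the first $k$ at which they are counted. A mixed factorial moment of total order $r$ of the class sizes is a sum of at most $d^r$ probabilities covered by (S.13). In the ideal model, this moment is at most $\{2Q(K)\}^r$.

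Thus the moments in the two models differ by $o(1)$. Every subsequential limit has a finite moment generating function and is determined by its moments. Since the counts are tight and integer-valued,
$$
d_{\rm TV}\big[\{N_0(k),N(k)\}_{k\le K},\ \{N_0^*(k),N^*(k)\}_{k\le K}\big]\to0.\tag{S.15}
$$

**Step 4: the number of rejections.** Pass to a further subsequence on which $\pi_0\alpha\to p$ and $a(k)\to a_\infty(k)$ for every $k$. There are three cases.

*Case (i): $a_\infty(k_0)<k_0$ for some $k_0$.* Then $a(k)/k$ is bounded away from one from above for $k\ge k_0$, in the sense that $a(k)\le(1-\delta)k$ for some $\delta>0$. Also $Q(k)\le k/\lambda$ there. By (S.14), both $R$ and $R^*$ are tight. On $\{R\le K\}$, the FDP is a fixed function of the counts in (S.15). Hence $\mathrm{FDR}-\mathrm{FDR}^*\to0$.

Given $w_1^*$, each screened null $p$-value is uniform and independent of all the others. Let $R_j^*$ be the number of rejections when that $p$-value is set to zero. Hypothesis $j$ is rejected exactly when its $p$-value is at most $\alpha R_j^*/(\lambda d)$, and then $R^*=R_j^*$. Its contribution to the conditional FDR is therefore $\alpha/(\lambda d)$. By (S.11), $\mathrm{FDR}^*\to p$.

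*Case (ii): $p=0$.* By (S.11) and (S.15), $N_0(K)=0$ w.h.p. for each fixed $K$, and hence for some $K_n\to\infty$. Together with (S.14), this gives $\mathrm{FDP}=o_p(1)$.

*Case (iii): $p>0$ and $a_\infty(k)\ge k$ for every $k$.* We show that $R\to\infty$ in probability. Fix integers $K\ge2$ and $I\ge1$, and a number $B\ge2$. Let $k_i=K^{2^i}$ for $0\le i\le I$. Call $i\ge1$ *good* if
$$
N_1^*(k_i)\ge(1-p)k_i-B\sqrt{k_i}.
$$
Write $\mathbb EN_1^*(k_i)=(1-p)k_i+u$. Then $u\ge-1$ for large $n$. With $u_+=u\vee0$, Chebyshev's inequality bounds the probability that $i$ is not good by
$$
\frac{C(k_i+u_+)}{(u_++B\sqrt{k_i}/2)^2}\le\frac CB.
$$
Thus at least $I/2$ indices are good with probability at least $1-2C/B$.

Condition on $w_1^*$ and on the non-null coordinates of $w_2^*$. This determines the good indices. By (S.11) and (S.12), the number of screened nulls, multiplied by $\alpha/(\lambda d)$, tends to $p$ in probability. Their $p$-values are independent uniforms. The increments $N_0^*(k_i)-N_0^*(k_{i-1})$ therefore converge conditionally to independent Poisson variables with means $p(k_i-\sqrt{k_i})$.

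Each of these Poisson variables exceeds $pk_i+B\sqrt{k_i}$ with probability at least some $c(B,p)>0$. The bound is uniform in $k_i\ge4$, by positivity and the central limit theorem. Such an exceedance at a good index gives $N^*(k_i)\ge k_i$. Applying (S.15) up to $k_I$, we obtain
$$
\limsup_n\mathbb P(R<K)\le 2C/B+\{1-c(B,p)\}^{I/2}.
$$
Let $I\to\infty$ and then $B\to\infty$. Thus $R\to\infty$ in probability, and (S.14) completes the proof. $\square$

### A.2 Proof of Theorem 2

Choose $p\in(0,1)$ so that $c'=c(1/p-1)$ satisfies $\alpha e^{c'/4}>1$. Let $z_i=\rho_ig_i$, where $g_i\sim\mathcal N(0,I_{2d})$. Independently, let $\rho_i$ equal $p^{-1/2}$ with probability $p$ and zero otherwise. These rows are swap invariant and sub-Gaussian, with $\Gamma=I_{2d}$.

Take $\sigma=1$ and $s_0=\lfloor cn/L^2\rfloor$, and give each nonzero coefficient the value $\varrho$. Then $|\beta_0|_2^2=\{c+o(1)\}/L$.

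Each $Z_{ik}y_i$ is sub-exponential, with mean $0$ or $\varrho$ and variance $1+o(1)$. Bernstein's inequality gives
$$
\mathbb P(n^{-1}|Z^\top y|_\infty>3\varrho)\le4d\,e^{-\{2-o(1)\}L}\to0.
$$
Since $\varrho_1,\varrho_3\ge8\varrho$, the optimality conditions imply $\hat\gamma=\tilde\gamma=0$ w.h.p. Consequently,
$$
\hat\sigma^2=1+|\beta_0|_2^2+O_p(n^{-1/2}),\qquad t^\circ_{1,j}=\frac{U_j^\top y}{\sqrt{2n}},\qquad t^\circ_{2,j}=\frac{V_j^\top y}{\sqrt{2n}}.
$$
Given $y$ and the $\rho_i$, the last two expressions, over $j\in\mathcal H_0$, are independent $\mathcal N(0,v^2)$ variables. Here
$$
v^2=n^{-1}\sum_i\rho_i^2y_i^2=1+|\beta_0|_2^2/p+O_p(n^{-1/2}).
$$
Thus $\hat\sigma/v=1-\{c'+o_p(1)\}/(2L)$. Lemma 2, with $q=0$ and $s_d=1$, gives $t_{a,j}=\{1+O(\varrho)\}\{t^\circ_{a,j}+O(\varrho\sqrt L)\}/\hat\sigma$ uniformly, w.h.p.

Take $k=\lfloor d^{3/4}\rfloor$, so that $\tau_k^2\sim L/2$. The law of large numbers for binomial counts and Mills' ratio give
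$$
N_0(k)\ge\{1-o_p(1)\}\,d\lambda\,G\Big[\tau_k\Big\{1-\frac{c'-o(1)}{2L}\Big\}\Big]=\{\alpha e^{c'/4}+o_p(1)\}k.
$$
Hence $R\ge k$ w.h.p. Since $s_0=o(k)$, we have $\mathrm{FDP}\ge1-s_0/k\to1$ w.h.p. $\square$

### A.3 Proof of Theorem 3

Assume $\mathcal H_0\ne\emptyset$. Let $\mathcal G$ be generated by $y$, the non-null pairs of columns, and $U_{ij},|V_{ij}|$ for $j\in\mathcal H_0$. Swapping one null pair in one row preserves the joint law of the data and fixes these generators. Given $\mathcal G$, the null entries $V_{ij}$ therefore have independent uniform signs.

Consider an oracle run of Algorithm 3 in which null indices are never added to $A$. Every fit in this run uses the null pairs only through $U_j$. By induction, all its fits and sets $A$ are $\mathcal G$-measurable. There are at most $s_0+1\le d$ fits.

Let $\mathcal B$ be the event that some null has $|S_j|>\tau_*$ in one of these fits. By (S.2),
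$$
\mathbb P(\mathcal B)\le2d|\mathcal H_0|e^{-\tau_*^2/2}=\pi_0\alpha/d.
$$
Outside $\mathcal B$, the actual and oracle runs coincide.

In the oracle run, the weights and the non-null $p$-values are $\mathcal G$-measurable. Each null $p$-value depends only on $\mathcal G$ and the signs in its own column. The null $p$-values are therefore conditionally independent and super-uniform.

Let $R_j\ge1$ be the oracle rejection count when $P_j$ is set to zero in Step 4. Hypothesis $j$ is rejected exactly when $P_j\le\alpha'R_jW_j$, and then $R=R_j$. Since $R_j$ is conditionally independent of $P_j$,
$$
\mathbb E\Big\{\frac{1(j\text{ is rejected})}{R\vee1}\,\Big|\,\mathcal G\Big\}\le\alpha'W_j\qquad(j\in\mathcal H_0).
$$
The actual procedure thus satisfies
$$
\mathrm{FDR}\le\alpha'\,\mathbb E\sum_{j\in\mathcal H_0}W_j+\frac{\pi_0\alpha}d.
$$
Both claims follow. $\square$

### A.4 Proof of Theorem 4

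**Step 1: accuracy of the final fit in (i).** Put $\nu_0=\sqrt{s_0}\,\varrho$ and $\bar\nu=(s_0+\log n)^{1/2}\varrho\to0$. Let $h=\check\gamma-\gamma_0$ and $\phi=n^{-1/2}|Zh|_2$.

We work on the event, of probability tending to one, on which (S.3)–(S.5) hold, $A\subset\mathcal H_1$, $|y|_2^2\le Cn$, and
$$
\max_i\sum_{j\in\mathcal H_1}V_{ij}^2\le C(s_0+\log n).
$$
The last inequality is the usual norm bound for a sub-Gaussian vector, with a union bound over $i$. It gives
$$
\sum_{j\in\mathcal H_1}|V_j\circ Zh|_2^2\le Cn(s_0+\log n)\phi^2.\tag{S.16}
$$
Since zero is feasible, $|r|_2\le|y|_2$, and hence $\phi\le C$.

Let $g=Z^\top r/n$, and let $\mathcal S$ contain the $2s_0$ coordinates of the non-null pairs. For $j\in A$, optimality gives $|g_j|,|g_{j+d}|\le\varrho_1/2$. For $j\notin A$, optimality and the stopping rule give
$$
|g_j+g_{j+d}|\le\varrho_1,\qquad |g_j-g_{j+d}|\le\tau_*|V_j\circ r|_2/n.
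$$
By (S.5) and (S.16), $|g_{\mathcal S}|_2\le C(\nu_0+\bar\nu\phi)$.

For the null pairs, optimality gives $h_{\mathcal S^c}^\top g_{\mathcal S^c}=\varrho_1|h_{\mathcal S^c}|_1/2$. Substituting in $\phi^2=h^\top(Z^\top\varepsilon/n-g)$ yields
$$
\phi^2+\varrho_1|h|_1/4\le C(\nu_0+\bar\nu\phi)|h|_2.
$$
As $\phi\le C$, we have $\varrho|h|_1\le o(1)|h|_2$. By (S.7), $|h|_2\le C\phi$. The preceding display now gives $\phi\le C\nu_0$ and $|h|_{(s_0)}\le C\nu_0$.

**Step 2: rejection of the signals in (i).** Identity (S.1) also holds with $\check\gamma$ as the initial estimator. Put $b=-\sqrt n\,\Psi\Theta_0\Xi h$. The ranks are those of $|\mu_{1,j}+w_{1,j}+b_{1,j}|$, and
$$
V_j^\top r/c_j=\mu_{2,j}+w_{2,j}+b_{2,j}\qquad(j\notin A).
$$
By (S.3) with $m=s_0$, the squares of any $s_0$ coordinates of $b$ sum to at most $Cn\nu_0^4=Cs_0L\nu_0^2$.

Choose $\iota\to0$ with $\iota\gg\bar\nu+L^{-1/2}$. Only $o(s_0)$ coordinates of $b$ exceed $\iota\sqrt L$ in absolute value. Call $j\in\mathcal H_1$ *regular* if
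$$
|w_{1,j}|,|w_{2,j}|,|b_{1,j}|,|b_{2,j}|\le\iota\sqrt L,\qquad |V_j\circ Zh|_2\le\iota\sqrt n.
$$
By (S.16) and Markov's inequality, all but $o_p(s_0)$ signals are regular.

For regular $j\notin A$, (S.5) gives
$$
\tau_*\ge|S_j|\ge\{1-o(1)\}(|\mu_{2,j}|-2\iota\sqrt L).
$$
Thus $\mu_{1,j}$ and $\mu_{2,j}$ are $O(\sqrt L)$. By (S.2), $P_j\le d^{o(1)}e^{-\mu_{2,j}^2/2}$.

Given $Z$, each $w_{1,l}$ is Gaussian with variance $1+O(\varrho)$. Hence $\sum_l\exp\{(1-\iota)w_{1,l}^2/2\}$ has conditional mean at most $Cd\iota^{-1/2}$, and is at most $dL$ w.h.p. An index ranked no later than $j$ is non-null, has $|b_{1,l}|>\iota\sqrt L$, or has $|w_{1,l}|\ge|\mu_{1,j}|-3\iota\sqrt L$. Therefore
$$
\operatorname{rank}_j\le2s_0+d^{1+o(1)}e^{-\mu_{1,j}^2/2}.
$$
The signal assumption and $|\mu_{1,j}|\asymp|\mu_{2,j}|$ give $\mu_{2,j}^2\ge\delta L/C$. Uniformly over regular $j\notin A$,
$$
\frac{P_j}{W_j}\le d^{o(1)}\Big\{s_0e^{-\mu_{2,j}^2/2}+d\,e^{-(\mu_{1,j}^2+\mu_{2,j}^2)/2}\Big\}=o(s_0).
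$$
For $j\in A$, the ratio is zero. Taking $k$ in Step 4 of the algorithm to be the number of regular signals shows that all of them are rejected w.h.p. This proves (i).

**Step 3: proof of (ii).** The hypothesis implies $s_0\le d^{1-\delta/2}$. Put $k_0=\lceil2s_0/(1-\alpha)\rceil$. By (S.14), w.h.p. $N(k)\le s_0+N_0(k)<k$ for all $k\ge k_0$. Hence $R<k_0$.

We have $\tau_{k_0}=\{2\log(d/s_0)\}^{1/2}+o(1)$, so $\max_{j\in\mathcal H_1}F_j(\tau_{k_0})\to0$. Also $Q(k_0)=O(s_0)$. Equations (S.11) and (S.14) now give $N_1(k_0)=o_p(s_0)$, which proves (ii). $\square$

## B Proofs of Lemmas 1–5

### B.1 Proof of Lemma 1

For fixed unit vectors, $u^\top Bu'$ is an average of centered variables with bounded sub-exponential norm. For $mL\le n$, Bernstein's inequality bounds it by $C\sqrt m\varrho$ outside an event of probability $2e^{-C'mL}$. The constant $C'$ can be made arbitrarily large.

The $m$-sparse unit vectors have a supportwise $1/4$-net of size $e^{O(mL)}$. A union bound over pairs of net points and over $m$ proves (S.3) for $m$-sparse vectors. For a general vector, sort its coordinates by magnitude and divide them into blocks of size $m$. The Euclidean norms of the blocks sum to at most $|u|_{(m)}$, which proves (S.3).

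In particular, $\max_k\hat\Gamma_{kk}\le C_{\max}+o(1)$. Gaussian tail bounds conditional on $Z$, and a chi-squared tail bound, give (S.4).

Let $\ell=\log(nd)$. The summands in (S.5) are products of four sub-Gaussian variables and have bounded variances. Truncation at $C\ell^2$ changes none of them w.h.p., and changes their means by at most $(nd)^{-1}$. Bernstein's inequality bounds all the centered averages by $C(\varrho+L\ell^2/n)$. This is $O(\varrho)$ because $L^5\ll n$.

For (S.6), choose $K=C\ell$ so that $\max_{i,j}V_{ij}^2\le K$ w.h.p. For a fixed unit vector $u$, put $Y_i=(V_{ij}^2\wedge K)(z_i^\top u)^2$. Use $e^{at}-1\le ae^t$ for $a\in[0,1]$ and $t\ge0$. For sufficiently small $c>0$,
$$
\mathbb Ee^{cY_i/K}\le1+K^{-1}\mathbb E\{V_{ij}^2e^{c(z_i^\top u)^2}\}\le1+C/K.
$$
Thus $\mathbb P(\sum_iY_i>C'n)\le e^{-n/\ell}$ for large $C'$.

We have $sL\ell\ll n$: if $d\ge\sqrt n$, then $\ell\le3L$, and otherwise $s\le d<\sqrt n$. We may therefore take a union bound over $j$ and the net of $s$-sparse unit vectors. Since $(\sum_iY_i)^{1/2}$ is a seminorm in $u$, the net and block arguments give (S.6). $\square$

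### B.2 Proof of Lemma 2

For $\hat\Theta=\Theta_0$, the first claim follows from (S.3). For CLIME, the optimization separates over columns. When $\Theta_0$ is feasible, each estimated column $\hat\theta$ and its target $\theta$ satisfy $|\hat\theta|_1\le|\theta|_1\le M$. The identity
$$
\hat\Theta-\Theta_0=\Theta_0(\hat\Gamma\hat\Theta-I)-\Theta_0\Xi\hat\Theta
$$
gives $|\hat\Theta-\Theta_0|_\infty\le a:=C\varrho$. Hence $|\hat\Theta^\top\hat\Gamma\hat\Theta-\Theta_0|_\infty\le M\varrho_2+a$, which proves the first claim.

With $\mathcal S=\{i:|\theta_i|>a\}$, the inequality $|\hat\theta|_1\le|\theta|_1$ yields
$$
|\hat\theta-\theta|_1\le2|(\hat\theta-\theta)_{\mathcal S}|_1+2|\theta_{\mathcal S^c}|_1\le4s_da^{1-q}.
$$
Lasso optimality gives $n^{-1}|Z^\top(y-Z\hat\gamma)|_\infty\le\varrho_1/2$. Hölder's inequality proves the second claim.

Finally, put $u=\tilde\gamma-\gamma_0$, $\sigma_*=n^{-1/2}|\varepsilon|_2$ and $\mathcal S=\operatorname{supp}(\gamma_0)$. Convexity, (S.4) and optimality give
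$$
-\varrho_3|u|_1/2\le\hat\sigma-\sigma_*\le\varrho_3(|u_{\mathcal S}|_1-|u_{\mathcal S^c}|_1).
$$
Hence $|u|_1\le4\sqrt s|u|_2$ and $|\hat\sigma-\sigma_*|\le\varrho_3|u|_1$. By (S.7),
$$
\frac{|u|_1^2}{Cs}\le\frac{|Zu|_2^2}n=\hat\sigma^2-\sigma_*^2+\frac{2\varepsilon^\top Zu}n\le C\varrho|u|_1+C\varrho^2|u|_1^2.
$$
Since $s\varrho^2\to0$, this gives $|u|_1\le Cs\varrho$. Thus $|\hat\sigma-\sigma_*|\le C\nu^2$, and (S.4) finishes the proof. $\square$

### B.3 Proof of Lemma 3

Work on the event of Lemma 1. Suppose that $g$ and $g'$ solve least-squares problems with the same design $B$ and the same convex penalty, but responses $e$ and $e'$. Monotonicity of the subdifferential gives
$$
|B(g-g')|_2^2\le\langle e-e',B(g-g')\rangle.\tag{S.17}
$$
For $|c|\le\nu$, let $h^{j,c}$ minimize $\mathcal L$ subject to $h_j=h_{j+d}=h_j^{\{j\}}+c$.

**Step 1: size and sparsity.** The inequality $\mathcal L(h^J)\le\mathcal L(0)$ and (S.4) give
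$$
n^{-1}|Zh^J|_2^2+\varrho_1|h^J|_1/2\le2\varrho_1\sqrt s\,|h^J|_2.
$$
With (S.7), this yields $|Zh^J|_2\le C\sqrt n\nu$. Applying (S.17) to the unconstrained coordinates gives $Zh^{j,0}=Zh^{\{j\}}$ and
$$
|Z(h^{j,c}-h^{j,c'})|_2\le2|U_j|_2|c-c'|\le C\sqrt n|c-c'|.
$$
Thus every vector $h$ in the two families satisfies $|Zh|_2\le C\sqrt n\nu$.

At an unconstrained coordinate $k$ with $(\gamma_0+h)_k\ne0$, optimality and (S.4) give $|(\hat\Gamma h)_k|\ge\varrho_1/4$. Suppose there were $Ks$ such coordinates, for a fixed integer $K$. By (S.3), the corresponding submatrix of $\hat\Gamma$ has operator norm at most $2C_{\max}$ for large $n$. Then
$$
Ks\varrho_1^2/16\le2C_{\max}|Zh|_2^2/n\le Cs\varrho^2,
$$
with $C$ independent of $K$. This is impossible for large $K$.

At most $2s$ coordinates are constrained, so all these vectors are sparse. Consequently,
$$
|h^J|_2\le C\nu,\qquad h^{j,0}=h^{\{j\}},\qquad |h^{j,c}-h^{j,c'}|_2\le C|c-c'|.\tag{S.18}
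$$

**Step 2: random signs.** Let $\mathcal F_J$ be generated by $\varepsilon$, the pairs of columns outside $J$, and $U_{ij},|V_{ij}|$ for $j\in J$. Given $\mathcal F_J$, the entries $V_{ij}$ with $j\in J$ have independent uniform signs. This holds for non-null indices too, because we condition on $\varepsilon$ instead of $y$.

The vectors $h^J$ and $Zh^J$ are $\mathcal F_J$-measurable. Likewise, $Zh^{j,c}$ is $\mathcal F_{\{j\}}$-measurable. Consider
$$
g\in\{h^J,\ h^J-h^{\{j\}},\ h^{j,c}-h^{\{j\}}\},
$$
where $j\in J$, $|J|\le\lceil L\rceil$, and $c$ belongs to the grid $(\varrho/L)\mathbb Z\cap[-\nu,\nu]$. There are at most $e^{3L^2}$ choices, and each $Zg$ is $\mathcal F_{\{j\}}$-measurable. Apply (S.2) and a union bound, and then intersect with the event of Lemma 1. W.h.p., for all these choices,
$$
|V_j^\top Zg|\le4L|V_j\circ Zg|_2\le CL\sqrt n\,|g|_2.\tag{S.19}
$$

**Step 3: releasing the constraints.** Fix $j\in J$. By (S.4) and (S.19),
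$$
n^{-1}|V_j^\top(\varepsilon-Zh^J)|\le C\varrho+CL\nu/\sqrt n\le C\varrho.
$$
Optimality gives $n^{-1}|U_j^\top(\varepsilon-Zh^J)|\le\varrho_1$. Thus the constrained coordinates of $Z^\top(\varepsilon-Zh^J)/n$ are $O(\varrho)$.

On the remaining coordinates, $h^J$ and $\hat h$ satisfy the same subgradient conditions. Subtract these conditions and use monotonicity to obtain
$$
n^{-1}|Z(\hat h-h^J)|_2^2\le C\varrho\sqrt{|J|}\,|\hat h-h^J|_2.
$$
The difference is sparse, so
$$
|\hat h-h^J|_2\le C\varrho\sqrt{|J|}.\tag{S.20}
$$

**Step 4: the bias.** Write $\hat h_j=h_j^{\{j\}}+\hat c+\hat b$ and $\hat h_{j+d}=h_j^{\{j\}}+\hat c-\hat b$. By (S.20), $|\hat b|+|\hat c|\le C\varrho$. For sparse $g$, we have
$$
|v_j^\top\Xi g|\le2|\Xi|_\infty|g|_1\le C\nu|g|_2.\tag{S.21}
$$
If $g_j=g_{j+d}$, then $v_j^\top\Gamma g=0$, and so $v_j^\top\Xi g=V_j^\top Zg/n$.

The sparse vector $\Delta=\hat h-\hat bv_j-h^{j,\hat c}$ vanishes at coordinates $j$ and $j+d$. By (S.17) and (S.21),
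$$
n^{-1}|Z\Delta|_2^2\le|\hat b|\,|v_j^\top\Xi\Delta|\le C\varrho\nu|\Delta|_2.
$$
Hence $|\Delta|_2\le C\varrho\nu$. Let $c$ be a grid point nearest to $\hat c$, and decompose
$$
\hat h-h^J=\hat bv_j+\Delta+(h^{j,\hat c}-h^{j,c})+(h^{j,c}-h^{\{j\}})+(h^{\{j\}}-h^J).
$$
Apply $\sqrt n\,v_j^\top\Xi$ to the five terms. Use $|\Xi|_\infty\le C\varrho$ for the first, (S.21) for the next two, and (S.19) for the last two. With (S.18) and (S.20), this gives
$$
\sqrt n\,|v_j^\top\Xi(\hat h-h^J)|\le C\Big(\frac L{\sqrt n}+\nu^2\sqrt L+\frac\nu{\sqrt L}+L\varrho+L^{3/2}\varrho\Big)\le\frac{C\eta^4}{\sqrt L}.
$$
Since $nv_j^\top\Xi h^J=V_j^\top Zh^J$, the lemma follows from (S.1). $\square$

### B.4 Proof of Lemma 4

Fix a design satisfying (S.3), and let $\mathcal K=\{e\in\mathbb R^n:n^{-1}|Z^\top e|_\infty\le\varrho_1/4\}$. The conditional probability that $\varepsilon\in\mathcal K$ tends uniformly to one.

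Write $h(e)$ for the Lasso error under noise $e$. Step 1 of Section B.3 shows that $h(e)$ is sparse, with $|h(e)|_2\le C\nu$, for every $e\in\mathcal K$. By (S.17),
$$
|h(e)-h(e')|_1\le C\sqrt{s/n}\,|e-e'|_2\qquad(e,e'\in\mathcal K).
$$
Put $b(e)=-\sqrt n\,\Psi\Theta_0\Xi h(e)$. Since $|\Theta_0\Xi|_\infty\le C\varrho$, each $b_{1,j}$ is $C\nu$-Lipschitz on $\mathcal K$. Extend it to $\mathbb R^n$ by
$$
\tilde b_j(e)=\inf_{e'\in\mathcal K}\{b_{1,j}(e')+C\nu|e-e'|_2\},
$$
which has the same Lipschitz bound. Define $m_j=\mu_{1,j}+\mathbb E\{\tilde b_j(\varepsilon)\mid Z\}$. Gaussian concentration and a union bound over $j$ prove the first claim.

Every unit vector $u\in\mathbb R^{2d}$ satisfies $|u|_{(s)}\le C\sqrt{d/s}$. Hence (S.3) gives, on $\mathcal K$,
$$
|b(e)|_2\le C\sqrt n\,\nu^2\sqrt{d/s}=C\nu\sqrt{dL}.
$$
For null $j$, the first claim gives $|m_j|\le|b_{1,j}(\varepsilon)|+C\nu\sqrt L$. Squaring and summing proves the second claim. $\square$

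### B.5 Proof of Lemma 5

Let $\mathcal E$ be the intersection of the events in Lemmas 1 and 3. Fix $k$ and a set $J$ with $|J|\le\lceil L\rceil$. Let $\mathcal E_J\in\mathcal F_J$ be the event that, for all $j\in J$,
$$
\mathbb E(w_{2,j}^2\mid\mathcal F_J)\le1+C\varrho,\qquad
\mathbb E\{(\xi_j^J)^2\mid\mathcal F_J\}\le C\nu^2,\qquad
|\mathbb E(w_{2,j}\xi_j^J\mid\mathcal F_J)|\le C\nu^2.
$$
Then $\mathcal E\subset\mathcal E_J$. The first two bounds follow from (S.5) and (S.6). For the third, (S.5) gives
$$
c_j^{-2}\Big|\sum_iV_{ij}^2\varepsilon_i\,z_i^\top h^J\Big|\le C\varrho|h^J|_1\le C\nu^2.
$$

On $\mathcal E$, if $j\in J$ is counted by $E(k)$, then Lemma 3 implies the event
$$
\mathcal B_j=\Big\{|\xi_j^J|>\frac\eta{\sqrt L},\quad |w_{2,j}|\vee|w_{2,j}+\xi_j^J|\ge x_j\Big\},\qquad x_j=\tau_k-|\mu_{2,j}|-\frac2{\sqrt L}.
$$
Given $\mathcal F_J$, these events are independent. We claim that, on $\mathcal E_J$,
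$$
\mathbb P(\mathcal B_j\mid\mathcal F_J)\le\epsilon_nF_j(\tau_k),\qquad \epsilon_n=Ce^{-1/(2\eta)}.\tag{S.22}
$$
The normal hazard rate is at most $1+2\sqrt L$ on $(-\infty,2\sqrt L]$. Hence $\bar\Phi(x_j)\le CF_j(\tau_k)$, and it suffices to prove the claim with $\bar\Phi(x_j)$ on the right.

If $x_j<1$, then (S.2) bounds the probability by $2\exp\{-\eta^2/(C\nu^2L)\}\le2\exp(-\eta^{-6}/C)$, which suffices.

If $x=x_j\ge1$, put $\theta=\sqrt L/(\eta^2x)\ge1$. On $\mathcal B_j$, one of the eight sums
$$
\pm w_{2,j}\pm\theta\xi_j^J,\qquad \pm(w_{2,j}+\xi_j^J)\pm\theta\xi_j^J
$$
is at least $x+1/(\eta x)$. Each is conditionally a weighted sum of independent signs, with variance at most
$$
1+C\varrho+C\theta^2\nu^2\le1+C\eta^4/x^2\le1+x^{-2}.
$$
For $\eta\le1/2$,
$$
\frac{x+1/(\eta x)}{\sqrt{1+x^{-2}}}\ge x+\frac1{2\eta x}.
$$
By (S.2) and the inequality $\bar\Phi(x+u)\le e^{-xu}\bar\Phi(x)$, the probability is at most $40e^{-1/(2\eta)}\bar\Phi(x)$. This proves (S.22).

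Summing over sets $J$ of size $r\le\lceil L\rceil$ gives
$$
\mathbb E\big[E(k)\{E(k)-1\}\cdots\{E(k)-r+1\}\,1_{\mathcal E}\big]\le\{\epsilon_nQ(k)\}^r.
$$
Take $m=\lceil\eta Q(k)\rceil$ and $r=m\wedge\lceil L\rceil$. Since $m(m-1)\cdots(m-r+1)\ge(m/e)^r$, Markov's inequality gives
$$
\mathbb P\{E(k)\ge m,\ \mathcal E\}\le\psi^r,\qquad \psi=e\epsilon_n/\eta\to0.
$$
Using $Q(k)\ge\alpha k$, the sum of these probabilities over $k\in[d]$ is at most
$$
\sum_{k\ge1}\psi^{\lceil\eta\alpha k\rceil}+d\psi^L\le\Big(1+\frac1{\eta\alpha}\Big)\frac\psi{1-\psi}+(e\psi)^L\longrightarrow0.
$$
For $E_0(k)$, restrict $J$ to $\mathcal H_0$ and replace $Q(k)$ by $k$. This is valid because $\sum_{j\in\mathcal H_0}F_j(\tau_k)\le k$. $\square$
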